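# Rate Optimal Estimation of Spatial Covariance Matrices with Unknown Local Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A tapering estimator must be told where the large entries of each row of a covariance matrix lie. We ask what is lost when every station has its own unknown region of dependence, taken from a known family of shapes, with no continuity between stations. We consider $n$ Gaussian observations at $p$ stations, covariance matrices of bounded spectral norm, and squared spectral norm loss. Suppose that, for every $s$, the off-diagonal entries of each row are $O(s^{-1/\gamma})$ outside some shape holding at most $s$ stations, where $0<\gamma<1$.

If the family has finite Vapnik–Chervonenkis (VC) dimension and $\log p\le n^{\gamma/2}$, an estimator that does not know $\gamma$ attains the rate $n^{-(2-2\gamma)/(2-\gamma)}$. On large grids, this is exactly the minimax rate for block bandable matrices with known axes. If the VC dimension is infinite and $p=\lceil n^b\rceil$ with $b>1$, the worst placement of stations has the slower rate $(\log p/n)^{1-\gamma}$ of unstructured sparsity. The main tool is a bound on the tapered sample covariance matrix that holds for all choices of shapes simultaneously. Our general estimator uses exhaustive search. On planar grids with known decay exponents and arbitrary unknown local directions, semidefinite programming attains the same rate in polynomial time.

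**Keywords:** covariance estimation, spatially varying anisotropy, minimax rate, VC dimension

## 1. Introduction

Estimated covariance matrices underlie principal component analysis, discriminant analysis and spatial prediction. In high dimensions there are two standard theories for their error in spectral norm. When the $s$ relevant entries of each row lie next to the diagonal, tapering has error of order $\sqrt{(s+\log p)/n}$ (Cai et al., 2010). When these entries can lie anywhere, thresholding has error of order $s\sqrt{\log p/n}$, and in general no method does better (Bickel and Levina, 2008; Cai and Zhou, 2012). The two rates differ by a power of $s$.

Li, Ding and Dy (2017) carried the first approach to spatial grids. Their block bandable matrices decay at one rate along the latitude and at another along the longitude, and they studied a double tapering estimator under the Frobenius norm. Later work covers separable covariances (Zhang et al., 2023) and gives minimax spectral norm rates for isotropically banded operators (Al-Ghattas et al., 2024) and for multi-bandable matrices on lattices (Sun et al., 2026). All of these take the directions of decay as given. Adaptive procedures choose the size of a neighborhood whose form is prescribed (Cai and Yuan, 2012; Bien, 2019).

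Spatial dependence, however, follows winds, coastlines and edges in images, and its orientation changes from place to place. Nonstationary spatial models are built to capture this (Paciorek and Schervish, 2006; Fuglstad et al., 2015). The large entries of a row then occupy a simple shape, but the shape is unknown and differs between rows. Tapering must cover every possible shape, while thresholding ignores that the shapes are simple. Neither theory says which rate is correct.

We show that the answer is decided by the VC dimension of the family of shapes. For the decay classes defined below, finite VC dimension gives the tapering rate without any logarithmic loss, provided that $\log p$ is at most a small power of $n$ (Theorem 3). This covers rotated boxes, ellipsoids, curved algebraic tubes of bounded degree, and unions of a bounded number of such sets. It holds in every fixed spatial dimension and for irregularly placed stations. In particular, the axes of a block bandable matrix may be unknown and different at every station (Corollary 5). Infinite VC dimension gives the thresholding rate for the worst placement of $p=\lceil n^b\rceil$ stations, $b>1$ (Corollary 6). For planar grids with known exponents, we also give a polynomial time estimator (Theorem 7).

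The upper bound rests on a uniform deviation inequality (Theorem 2). For one fixed mask, Levina and Vershynin (2012) and Chen et al. (2012) bounded the error of the masked sample covariance matrix with multiplicative logarithms in $p$. Bandeira and van Handel (2016) obtained an additive logarithm for a fixed pattern of independent entries. Our inequality is uniform over as many as $p^{cp}$ masks, and its leading term still has no logarithm.

## 2. Locally Bandable Spatial Covariance Estimation

We observe independent vectors $X_1,\dots,X_n\sim N(0,\Sigma)$, indexed by a set $\Lambda$ of $p$ stations, with $n,p\ge2$. Write $\Sigma=(\sigma_{xy})$ and $\tilde\Sigma=n^{-1}\sum_iX_iX_i^\top$. The spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the entrywise product. Throughout, $0<\gamma<1$, $M>0$ and $0<\varepsilon\le1/2$. The constants $C,c>0$ may change from line to line.

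### 2.1. Locally Bandable Spatial Covariance

First let $\Lambda\subset\mathbb Z^d$. The class $\mathscr R_\gamma(M,\varepsilon)$ consists of the covariance matrices with $\|\Sigma\|\le1/\varepsilon$ and the following property. Every station $x$ has an orthonormal frame $e_1(x),\dots,e_d(x)$ and positive exponents $\alpha_j(x)$ with $\sum_j1/\alpha_j(x)\le\gamma$, such that

$$|\sigma_{xy}|\le M\min_{1\le j\le d}|\langle y-x,e_j(x)\rangle|^{-\alpha_j(x)}\qquad(y\ne x).\tag{1}$$

The frames and exponents may vary arbitrarily with $x$. For $d=2$, coordinate axes and constant exponents $\alpha,\beta$, condition (1) is the decay condition of Li, Ding and Dy (2017), imposed on all off-diagonal entries. The restriction $\gamma<1$ makes the bound in (1) summable.

Now let $\Lambda$ be a finite subset of any space. Let $\mathcal S$ be a family of subsets of that space, called *shapes*, with $\emptyset\in\mathcal S$. We write $|S|$ for the number of stations in $S$. The VC dimension of $\mathcal S$ is the largest size of a finite set all of whose subsets are cut out by shapes.

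The class $\mathscr B_\gamma(\mathcal S,M,\varepsilon)$ of *locally bandable* matrices consists of the covariance matrices with $\|\Sigma\|\le1/\varepsilon$ such that, for every station $x$ and every integer $s\ge1$, some $S\in\mathcal S$ satisfies

$$|S|\le s,\qquad |\sigma_{xy}|\le Ms^{-1/\gamma}\quad\text{for all }y\notin S\cup\{x\}.\tag{2}$$

A shape need not be connected or close to $x$, so remote dependence is allowed. Subsets of $\mathbb R^d$ defined by a bounded number of polynomial inequalities of bounded degree form a family of finite VC dimension (Dudley, 1978).

**Lemma 1.**

*(a) Let $\mathcal S$ consist of $\emptyset$ and all rotated boxes in $\mathbb R^d$. Then $\mathscr R_\gamma(M,\varepsilon)\subset\mathscr B_\gamma(\mathcal S,M',\varepsilon)$ for some $M'\ge M$ depending only on $d,\gamma,M,\varepsilon$.*

*(b) For any $\mathcal S$, any $\Sigma\in\mathscr B_\gamma(\mathcal S,M,\varepsilon)$ and $0<a\le M$,*
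$$\max_x\sum_{y\ne x}|\sigma_{xy}|\mathbf 1\{|\sigma_{xy}|\le a\}\le C(\gamma,M)\,a^{1-\gamma}.$$

**Proof.** (a) Let $K=(2+\sqrt d)^d$. For $t\ge1$, consider the box centered at $x$ with half-sides $t^{1/\alpha_j(x)}$ along $e_j(x)$. It contains at most $Kt^\gamma$ lattice points, and $|\sigma_{xy}|\le M/t$ outside it. For $s\ge K$ take $t=(s/K)^{1/\gamma}$. For $s<K$ take the empty set and use $|\sigma_{xy}|\le1/\varepsilon$.

(b) By (2), the $(k+1)$-th largest off-diagonal entry of a row is at most $Mk^{-1/\gamma}$ in absolute value. The sum is therefore at most $a+\sum_{k\ge1}\min(a,Mk^{-1/\gamma})\le Ca^{1-\gamma}$. ∎

### 2.2. Simultaneous Tapering Estimation

A choice of one set $S_x$ for each station defines the *taper*

$$\Omega_{xy}=\mathbf 1\{y\in S_x\}\,\mathbf 1\{x\in S_y\}.\tag{3}$$

For $1\le s\le p$, let $\mathcal T_s$ be the set of tapers with $S_x\in\mathcal S$ and $|S_x|\le s$. Let $\mathcal T_s^+$ be the set of tapers built from sets $\{x\}\cup S_x\cup S_x'$, where both shapes hold at most $s$ stations. For a symmetric matrix $\Gamma$, define the bias of its best taper as

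$$b_s(\Gamma)=\min_{\Omega\in\mathcal T_s}\Big\|\big(|\Gamma_{xy}|\,(1-\Omega_{xy})\,\mathbf 1\{x\ne y\}\big)_{x,y}\Big\|.$$

Suppose that $\mathcal S$ has VC dimension at most $V$, where $V\ge1$. With a sufficiently large absolute constant $C_0\ge1$, put

$$Q_s=V^2\log^7(es)\log(np),\qquad \lambda_s=\frac{C_0}{\varepsilon}\left(\sqrt{\frac{Vs+Q_s}{n}}+\frac{Vs+Q_s\sqrt s}{n}\right).$$

Call $\Gamma$ *feasible* if $0\preceq\Gamma\preceq I/\varepsilon$ and

$$\|\Omega\circ(\tilde\Sigma-\Gamma)\|\le\lambda_k\qquad\text{for all }1\le k\le p\text{ and all }\Omega\in\mathcal T_k^+.\tag{4}$$

Let $(\hat\Sigma,\hat s)$ be a measurable minimizer of $b_s(\Gamma)+\lambda_s$ over feasible $\Gamma$ and $1\le s\le p$. If no matrix is feasible, set $\hat\Sigma=I$. We call $\hat\Sigma$ the *simultaneous tapering estimator*. It uses $\mathcal S$, $V$ and $\varepsilon$, but neither $\gamma$ nor $M$.

## 3. Statistical Error

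We first bound the error of all tapers at once and deduce the risk of $\hat\Sigma$. We then prove matching lower bounds.

### 3.1. Upper Bound

**Theorem 2 (Uniform tapering bound).** *Let $1\le s\le p$ and $V\ge1$. For each station $x$, let $\mathcal S_x$ be a family of subsets of $\Lambda$ of size at most $s$, with VC dimension at most $V$. Let $\ell\ge\log(2p)$ and $Q=V^2\ell\log^7(es)$. With probability at least $1-e^{-\ell}$, every taper (3) with $S_x\in\mathcal S_x$ for all $x$ satisfies*

$$\|\Omega\circ(\tilde\Sigma-\Sigma)\|\le C\|\Sigma\|\left(\sqrt{\frac{Vs+Q}{n}}+\frac{Vs+Q\sqrt s}{n}\right).\tag{5}$$

*Here $\Sigma$ is any covariance matrix and $C$ is an absolute constant.*

For fixed $V$ and $s\ge Q^2$, the right side is of order $\|\Sigma\|(\sqrt{s/n}+s/n)$. This is the usual bound for a single $s\times s$ sample covariance matrix.

The proof is in Appendix A. Its idea is as follows. Naming a shape can cost $\log p$ bits per station, so a direct union bound would multiply $s$ by $\log p$. However, an entry survives in (3) only if both stations select each other. Once the shapes of a sparse sample of stations are known, a typical station is selected by only a few of the sampled ones. Recording which of these it selects in return locates almost all of its row, at a cost that does not grow with $p$ or $s$.

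**Theorem 3 (Upper bound).** *Let $\mathcal S$ have VC dimension at most $V$. For every set of stations and every covariance matrix with $\|\Sigma\|\le1/\varepsilon$,*

$$\mathbb E\|\hat\Sigma-\Sigma\|^2\le17\min_{1\le s\le p}\{b_s(\Sigma)+\lambda_s\}^2.\tag{6}$$

*If $\log p\le n^{\gamma/2}$, then, with $C$ depending only on $V,\gamma,M,\varepsilon$,*

$$\sup_{\mathscr B_\gamma(\mathcal S,M,\varepsilon)}\mathbb E\|\hat\Sigma-\Sigma\|^2\le Cn^{-\frac{2-2\gamma}{2-\gamma}}.\tag{7}$$

**Proof.** For fixed $x$, the sets defining $\mathcal T_k^+$ have size at most $\min(3k,p)$. By Sauer's lemma, their VC dimension is at most $10V$. Apply Theorem 2 with $\ell=\log(np)$ for each $k$. If $C_0$ is large enough, $\Sigma$ is feasible with probability at least $1-1/n$.

Work on this event. Let $s$ attain $\rho=\min_s\{b_s(\Sigma)+\lambda_s\}$. Then $b_{\hat s}(\hat\Sigma)+\lambda_{\hat s}\le\rho$, so $k=\max(s,\hat s)$ satisfies $\lambda_k\le\rho$.

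Let $(S_x)$ and $(S'_x)$ attain $b_s(\Sigma)$ and $b_{\hat s}(\hat\Sigma)$. The taper $\Omega\in\mathcal T_k^+$ built from $\{x\}\cup S_x\cup S_x'$ has unit diagonal and dominates both optimal tapers. If $|A_{xy}|\le B_{xy}$ for all $x,y$, then $\|A\|\le\|B\|$. Together with (4), this gives

$$\|\hat\Sigma-\Sigma\|\le\|\Omega\circ(\hat\Sigma-\Sigma)\|+b_s(\Sigma)+b_{\hat s}(\hat\Sigma)\le2\lambda_k+2\rho\le4\rho.$$

Off the event, the error is at most $1/\varepsilon$. Since $1/(n\varepsilon^2)\le\rho^2$, this proves (6).

For (7), let $s=\lceil n^{\gamma/(2-\gamma)}\rceil$ and choose the shapes from (2). Their taper belongs to $\mathcal T_{\min(s,p)}$. Because $\Sigma$ is symmetric, every off-diagonal entry that this taper discards is at most $Ms^{-1/\gamma}$ in absolute value. The spectral norm of a symmetric matrix is at most its largest absolute row sum, so Lemma 1(b) bounds the bias by $Cs^{1-1/\gamma}\le C\sqrt{s/n}$. The condition on $p$ gives $Q_s\le C\min(s,\sqrt n)$, and hence $\lambda_{\min(s,p)}\le C\sqrt{s/n}$. ∎

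Inequality (6) also covers exact supports. Suppose that each row of $\Sigma$ is supported in an unknown shape holding at most $s$ stations, and that $\log^{16}(np)\le s\le\min(n,p)$. Then the risk is at most $C(V,\varepsilon)\,s/n$.

### 3.2. Lower Bound

The lower bound follows from a standard application of Fano's inequality (Tsybakov, 2009).

**Lemma 4.** *Let $G\subset\Lambda$ have $s$ elements, with $23\le s\le n$. Let $0<\kappa\le1/4$ and $\theta=\kappa\sqrt{s/n}$. Put $\Sigma_v=I+\theta vv^\top$, where $v$ has entries $\pm s^{-1/2}$ on $G$ and vanishes elsewhere. Every estimator $\check\Sigma$ satisfies*
$$\max_v\mathbb E_v\|\check\Sigma-\Sigma_v\|^2\ge c\kappa^2s/n,$$
*where $c>0$ is an absolute constant.*

**Proof.** For fixed $v'$ and uniformly random $v$, Hoeffding's inequality gives $\mathbb P(|\langle v,v'\rangle|>1/2)\le2e^{-s/8}$. A maximal family with pairwise $|\langle v,v'\rangle|\le1/2$ therefore has at least $e^{s/8}/2$ members. The corresponding matrices are at distance at least $\theta\sqrt3/2$ from one another.

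The Kullback–Leibler divergence of $N(0,\Sigma_v)^{\otimes n}$ from $N(0,I)^{\otimes n}$ is $\frac n2\{\theta-\log(1+\theta)\}\le s/64$. By Fano's inequality, every rule for identifying $v$ in this family has average error probability at least
$$1-\frac{s/64+\log2}{s/8-\log2}\ge\frac12.$$
Apply this to the rule that selects the matrix nearest to $\check\Sigma$. ∎

**Corollary 5 (Unknown local axes do not change the rate).** *Fix $d,\gamma,M,\varepsilon$. Suppose that $\Lambda\subset\mathbb Z^d$ contains a lattice cube of side $\lceil n^{\gamma/(2-\gamma)}\rceil$ and that $\log p\le n^{\gamma/2}$. As $n\to\infty$,*

$$\inf_{\check\Sigma}\sup_{\mathscr R_\gamma(M,\varepsilon)}\mathbb E\|\check\Sigma-\Sigma\|^2\asymp n^{-\frac{2-2\gamma}{2-\gamma}}.\tag{8}$$

*The same rate holds on the subclass with coordinate axes and any fixed exponents satisfying $\sum_j1/\alpha_j=\gamma$.*

**Proof.** The upper bound follows from Lemma 1(a) and Theorem 3.

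For the lower bound, let $t=n^{1/(2-\gamma)}$, and let $G$ be a coordinate box with sides $\lfloor t^{1/\alpha_j}\rfloor$. Its size satisfies $2^{-d}t^\gamma\le s\le t^\gamma$. The nonzero off-diagonal entries of $\Sigma_v$ have absolute value $\kappa/\sqrt{ns}\le2^{d/2}\kappa/t$, while the right side of (1) is at least $M/t$ on $G\times G$. Also $\|\Sigma_v\|\le2\le1/\varepsilon$. For a small fixed $\kappa$, every $\Sigma_v$ therefore lies in the subclass, and Lemma 4 applies. ∎

To show that finite VC dimension is necessary, we use a result of Cai and Zhou (2012, Theorems 2 and 3). For fixed $K>0$, let $\mathcal G_\gamma(K)$ consist of the covariance matrices with $\|\Sigma\|\le1/\varepsilon$ in which the $k$-th largest absolute off-diagonal entry of every row is at most $Kk^{-1/\gamma}$. For Gaussian data and $p=\lceil n^b\rceil$ with fixed $b>1$, the minimax squared spectral risk over this class is of order $(\log p/n)^{1-\gamma}$. Their lower bound uses diagonally dominant matrices with unit diagonal, so it respects our bound on $\|\Sigma\|$.

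**Corollary 6 (Dichotomy).** *Fix $\gamma,M,\varepsilon$ and $b>1$, and let $p=\lceil n^b\rceil$. Let $\mathcal S$ be a fixed family containing a shape that is infinite and has infinite complement. As $n\to\infty$,*

$$\sup_{|\Lambda|=p}\ \inf_{\check\Sigma}\ \sup_{\mathscr B_\gamma(\mathcal S,M,\varepsilon)}\mathbb E\|\check\Sigma-\Sigma\|^2\asymp
\begin{cases}n^{-\frac{2-2\gamma}{2-\gamma}},&\text{if }\mathcal S\text{ has finite VC dimension},\\[4pt](\log p/n)^{1-\gamma},&\text{otherwise}.\end{cases}$$

**Proof.** In the first case, the upper bound is (7). For the lower bound, place $s=\lfloor n^{\gamma/(2-\gamma)}\rfloor$ stations inside the given shape and the others outside it. Apply Lemma 4 to these $s$ stations with $\kappa=\min(M,1/4)$. The nonzero off-diagonal entries have absolute value $\kappa/\sqrt{ns}\le Ms^{-1/\gamma}$. Thus (2) holds with the empty set at sizes below $s$, and with the given shape at all other sizes.

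In the second case, the proof of Lemma 1(b) shows that $\mathscr B_\gamma(\mathcal S,M,\varepsilon)\subset\mathcal G_\gamma(K)$ for every $\Lambda$, with $K=\max(2^{1/\gamma}M,1/\varepsilon)$. There is also a set $\Lambda$ of $p$ stations all of whose subsets are cut out by shapes. For this set, $\mathcal G_\gamma(M)\subset\mathscr B_\gamma(\mathcal S,M,\varepsilon)$. The result of Cai and Zhou gives both bounds. ∎

In the plane, for example, ellipses give the first rate, while arbitrary convex sets give the second.

## 4. Computation on Planar Grids

The simultaneous tapering estimator involves exponentially many constraints. We now give a polynomial time alternative for the rotated form of the block bandable model.

Let $\Lambda\subset\mathbb Z^2$, and let $0<\alpha\le\beta$ be known, with $\gamma=1/\alpha+1/\beta<1$. Let $\mathscr R_{\alpha,\beta}$ be the subclass of $\mathscr R_\gamma(M,\varepsilon)$ with $\alpha_1(x)=\alpha$ and $\alpha_2(x)=\beta$. The frames remain arbitrary and unknown. Put

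$$t=n^{1/(2-\gamma)},\qquad k=t^{1/\alpha},\qquad l=t^{1/\beta},\qquad i_0=\lceil\log_2(2k/l)\rceil.$$

We divide the lags $h\in\mathbb R^2$ with $|h|\le2^{i_0}l$ into cells, arranged in layers. Layer $0$ has the single cell $\{|h|\le l\}$. For $1\le i\le i_0$, layer $i$ splits the annulus $\{2^{i-1}l<|h|\le2^il\}$ into $2^i$ cells, by dividing the directions modulo $\pi$ into equal half-open intervals. Each cell $G$ is symmetric about the origin. For a matrix $\Gamma$, write $\Gamma^G=(\Gamma_{xy}\mathbf 1\{x-y\in G\})$.

In each layer, the stations distribute weights $w^G_x\in[0,1]$ among the cells by solving

$$\text{minimize}\quad\zeta=\max_G\big\|\tilde\Sigma^G\operatorname{diag}(1-w^G)\,\tilde\Sigma^G\big\|\qquad\text{subject to}\quad\sum_Gw_x^G\le3\quad\text{for all }x.\tag{9}$$

This is a semidefinite program of size polynomial in $n$ and $p$, and a solution within $1/n$ of the optimal value is sufficient. Reweighting rows to reduce a spectral norm is a device familiar from robust estimation (Diakonikolas et al., 2016).

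Let $\hat P_G$ be the coordinate projection onto $\{x:w^G_x>1/2\}$. Summing over the cells of all layers, define

$$\hat\Sigma_{\rm sdp}=\sum_G\hat P_G\,\tilde\Sigma^G\,\hat P_G.$$

This is the sample covariance matrix multiplied entrywise by a zero–one mask learned from the data.

**Theorem 7.** *If $\log p\le n^{\gamma/2}$, then, with $C$ depending only on $\alpha,\beta,M,\varepsilon$,*
$$\sup_{\mathscr R_{\alpha,\beta}}\mathbb E\|\hat\Sigma_{\rm sdp}-\Sigma\|^2\le Cn^{-\frac{2-2\gamma}{2-\gamma}}.$$

The proof is in Appendix B. On the grids of Corollary 5, this rate is minimax.

## 5. Conclusions

For the summable decay classes and the dimensions considered here, the fast rate of tapering requires neither an ordering of the stations nor known directions of decay. It is enough that each row concentrates on a shape from a known family of finite VC dimension. For the worst placement of stations, this condition is also necessary.

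We do not claim that the dependence on $V$ or the power of $\log s$ in (5) is optimal. We also leave open whether the rate (8) can be attained in polynomial time on the full class $\mathscr R_\gamma$, in particular in three dimensions.

## Appendix A. Proof of Theorem 2

The proof adapts several known devices. Slicing a test vector by the sizes of its coordinates is the method of Kahn and Szemerédi (Friedman et al., 1989), also used by Levina and Vershynin (2012). The majorant in Lemma 8 is the iteration of Rubio de Francia (1984). Describing a configuration through a small sample follows the graph container method (Kleitman and Winston, 1982; Sapozhenko, 1987). Latała (2024) uses related counting for a fixed pattern of independent signs.

All constants in this appendix are absolute. Put $L=\log(es)$ and $Z=\tilde\Sigma-\Sigma$. We may assume that $\emptyset\in\mathcal S_x$ for all $x$, since adding it raises the VC dimension by at most one.

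### A.1. Standard Facts

**(F1)** For real $k>0$, a set of $r$ points has at most $\{e(1+r/k)\}^k$ subsets of size at most $k$. This bound increases with $k$. A family of VC dimension at most $V$ cuts out at most $\{e(1+r/V)\}^V$ subsets of the $r$ points (Sauer, 1972). In particular, $\log|\mathcal S_x|\le CV\ell$.

**(F2)** Let $\mathsf P$ be a probability measure on a finite set and let $0<a\le1$. A family of VC dimension at most $V$ has an $a$-net of size at most $(2/a)^{CV}$ for the distance $\mathsf P(S\triangle S')$ (Dudley, 1978).

**(F3)** In the same setting, draw at least $CVa^{-1}\log(2/a)$ independent points from $\mathsf P$. With probability at least $15/16$, they meet every member of the family whose measure exceeds $a$ (Blumer et al., 1989).

**(F4)** For a fixed matrix $\Delta$ and $u>0$, with probability at least $1-2e^{-u}$,
$$|\langle Z,\Delta\rangle|\le C\|\Sigma\|\left(\|\Delta\|_F\sqrt{u/n}+\|\Delta\|\,u/n\right),$$
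where $\langle Z,\Delta\rangle=\sum_{x,y}Z_{xy}\Delta_{xy}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**(F5)** If every row of $\Delta$ has at most $a$ nonzero entries and every column has squared length at most $b$, then $\|\Delta\|^2\le ab$. Indeed, Cauchy–Schwarz gives $\|\Delta v\|^2\le a\sum_{x,y}\Delta_{xy}^2v_y^2$.

### A.2. Reduction to Test Matrices

Let $m_0=\lfloor\log_4(8s)\rfloor$ and $\phi(a)=\min(a^2,\sqrt a)$. A *row system* is a set $A\subset\Lambda$, together with a level $m_x\in\{0,\dots,m_0\}$ and a set $S_x\in\mathcal S_x$ for each $x\in A$. Its *load* at $y$ is
$$W(y)=\sum_{x\in A}4^{m_x}\mathbf 1\{y\in S_x\}.$$
For an integer $N\ge1$, the system is *$N$-admissible* if

$$\sum_{x\in A}\frac{4^{m_x}}{(m_x+1)^2}\le N,\qquad\sum_{y\in\Lambda}\phi\big(W(y)/s\big)\le N.\tag{10}$$

Deleting rows preserves admissibility. The first condition implies that $|A|\le N$, and that at most $N(m+1)^24^{-m}$ rows have level $m$.

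Let $\mathcal U_N$ be the set of matrices

$$U_{xy}=2^{m_x}\xi_x\eta_y\,\mathbf 1\{x\in A,\ y\in B,\ y\in S_x,\ x\in D_y\}.\tag{11}$$

Here the row system is $N$-admissible, $|B|\le N$, $W\le8s$ on $B$, $D_y\in\mathcal S_y$, and $\xi_x,\eta_y\in\{-1,1\}$.

A column $y\in B$ has squared length at most $W(y)$, and $W(y)\le\sum_x4^{m_x}\le N(m_0+1)^2$. Together with (F1) and (F5), this gives

$$\|U\|_F^2\le\min(8sN,\ CN^2L^2),\qquad\|U\|^2\le8s^2,\qquad\log|\mathcal U_N|\le CNV\ell.\tag{12}$$

**Lemma 8.** *Suppose that $|\langle Z,U\rangle|\le N\tau$ for all $N\ge1$ and all $U\in\mathcal U_N$. Then every taper in Theorem 2 satisfies $\|\Omega\circ Z\|\le C\tau$.*

**Proof.** Fix the sets $(S_x)$ and a unit vector $v$. Define the linear map
$$(Pf)_y=s^{-1}\sum_xf_x\mathbf 1\{y\in S_x\},$$
which is a contraction on $\ell^1$. Let $\mu=\sum_{r\ge0}(P/2)^rv^2$, where $v^2$ is the entrywise square. Then
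$$\mu\ge v^2,\qquad\sum_x\mu_x\le2,\qquad P\mu\le2\mu.$$

For $j\in\mathbb Z$, put
$$\Lambda_j=\{x:4^{-j-1}<\mu_x\le4^{-j}\},\qquad\nu_j=\sum_i\frac{4^{-i}|\Lambda_i|}{(1+|i-j|)^2}.$$
The sets $\Lambda_j$ cover the support of $v$. Since $\sum_i4^{-i}|\Lambda_i|\le8$, we have $\sum_j\nu_j\le C$.

Fix $j$ with $\Lambda_j\ne\emptyset$. Give each $x\in\Lambda_{j-m}$ the level $m$, for $m\ge0$. The resulting load satisfies

$$W(y)\le4^{j+1}s\,(P\mu)_y\le8s\,4^j\mu_y.\tag{13}$$

In particular, $W\le8s$ on $B=\Lambda_j$. A row of level above $m_0$ therefore has $S_x\cap B=\emptyset$, and we delete all such rows.

The first sum in (10) is at most $4^j\nu_j$, and $1\le|B|\le4^j\nu_j$. For the second sum, note that $|\Lambda_{j+k}|\le4^k(1+|k|)^2\,4^j\nu_j$. By (13), the second sum is at most
$$\sum_{k\in\mathbb Z}|\Lambda_{j+k}|\,\phi(8\cdot4^{-k})\le64\cdot4^j\nu_j\sum_{k\in\mathbb Z}(1+|k|)^22^{-|k|}.$$
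The system is thus $N_j$-admissible for some integer $N_j$ with $|B|\le N_j\le C4^j\nu_j$.

Now group the terms of $v^\top(\Omega\circ Z)v$ by the larger index $j$ of their two stations. By symmetry, group $j$ equals
$$2\cdot4^{-j}\sum_{x\in A,\ y\in B}2^{m_x}\xi_x\eta_y\,\Omega_{xy}Z_{xy}$$
for some $\xi_x,\eta_y\in[-1,1]$. The sum is bilinear in $(\xi,\eta)$, so its absolute value is maximized at sign vectors. Taking $D_y=S_y$ in (11), we see that group $j$ is at most $2\cdot4^{-j}N_j\tau\le C\nu_j\tau$ in absolute value. Sum over $j$. ∎

### A.3. Counting Test Matrices

**Lemma 9.** *Let $1/(2s)\le\delta\le1$. The set $\mathcal U_N$ has a partition into at most*

$$\exp\left\{CN\left(V\log\frac2\delta+\frac{V^2L^5\ell}{\delta s}\right)\right\}\tag{14}$$

*parts, such that any two matrices $U,U^*$ in the same part satisfy*
$$\|U-U^*\|_F^2\le C\delta sN,\qquad\|U-U^*\|^2\le C\delta s^2.$$

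**Proof.** Fix a representation (11) of each $U$. We attach a code to $U$ in several steps and partition $\mathcal U_N$ by codes. The *cost* of a step is the logarithm of its number of possible outcomes, given the earlier steps.

Let $E_x=\{y:U_{xy}\ne0\}$, so that $E_x\subset S_x\cap B$. For a large absolute constant $K$, put
$$\delta_m=\frac{\delta}{(m+1)^2},\qquad q_m=\frac{KV\log(2/\delta_m)}{\delta_ms}.$$
For $m\le m_0$ we have $q_m\le CVL^3/(\delta s)$.

*Step 1: sample columns.* Say that $F\subset B$ *serves* a row $x$ of level $m$ if

$$S\in\mathcal S_x\ \text{ and }\ S\supset E_x\cap F\quad\Longrightarrow\quad|E_x\setminus S|\le\delta_ms.\tag{15}$$

Place an independent Poisson($q_m$) number of points at each $y\in B$, and let $F$ be the set of occupied stations. We claim that $F$ serves each row of level $m$ with probability at least $7/8$.

This is trivial if $|E_x|\le\delta_ms$. Otherwise let $a=\delta_ms/|E_x|$, which lies in $[\delta_m,1)$. The number of points in $E_x$ is Poisson with mean $KVa^{-1}\log(2/\delta_m)$. For large $K$, it is at least half its mean with probability at least $15/16$. Given this number, the points are independent and uniform on $E_x$. The claim follows from (F3), applied to the sets $E_x\setminus S$.

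By two applications of Markov's inequality, for any collection of rows of level $m$ there is a set $F$ with $|F|\le2q_mN$ that serves at least half of them. Apply this repeatedly to the rows not yet served, obtaining sets $F_{m,r}$ for $0\le r<\lceil\log_2s\rceil$. The number of rows first served by $F_{m,r}$ is at most
$$N_{m,r}=N(m+1)^24^{-m}2^{-r}.$$
Over all levels, at most $N/s$ rows remain unserved.

Record each $F_{m,r}$, together with $D_y$ for every $y\in F_{m,r}$. For each unserved row, record $x$, $m_x$ and the set $T_x=S_x$. There are at most $CL^2$ pairs $(m,r)$, and each recorded station costs at most $CV\ell$. The cost of this step is at most $CNV^2L^5\ell/(\delta s)$.

*Step 2: record the rows on the sample.* Consider the rows first served by $F=F_{m,r}$, and put $T_x=E_x\cap F$. Record those with $T_x\ne\emptyset$, together with their sets $T_x$.

Step 1 determines $I_x=\{y\in F:x\in D_y\}$ for every $x\in\Lambda$. These sets satisfy
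$$T_x=S_x\cap I_x,\qquad\sum_{x\in\Lambda}|I_x|\le s|F|.$$
The recorded rows form a subset of size at most $N_{m,r}$ of the known set $\{x:I_x\ne\emptyset\}$, which has at most $s|F|$ elements. Given $x$, there are at most $\{e(1+|I_x|/V)\}^V$ possibilities for $T_x$. By (F1) and the concavity of the logarithm, the cost for this pair $(m,r)$ is at most
$$2VN_{m,r}\log\left\{e\left(1+\frac{s|F|}{VN_{m,r}}\right)\right\}\le CVN_{m,r}\left(m+r+\log\frac2\delta\right).$$
The sum over $m$ and $r$ is at most $CNV\log(2/\delta)$.

Let $A'$ be the set of rows recorded in Steps 1 and 2. The code determines their levels. Using a fixed rule, choose $\hat S_x\in\mathcal S_x$ for $x\in A'$ such that $\hat S_x\supset T_x$ and the system $(A',m_x,\hat S_x)$ is $N$-admissible. Such a choice exists, because the true sets $S_x$ qualify. The choice depends only on the code, so it has no cost. Applying (15) with $S=\hat S_x$ and with $S=\emptyset$ gives

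$$|E_x\setminus\hat S_x|\le\delta_{m_x}s\quad(x\in A'),\qquad\quad|E_x|\le\delta_{m_x}s\quad(x\in A\setminus A').\tag{16}$$

For unserved rows, the first bound holds because $\hat S_x\supset S_x$.

*Step 3: record the columns that matter.* Let $\hat W$ be the load of the system $(A',m_x,\hat S_x)$. Record
$$B'=\{y\in B:\hat W(y)>\delta s\}.$$
By (10), at most $N/\delta^2$ stations satisfy $\hat W(y)>\delta s$, and the code determines them. Since $|B'|\le N$, the cost is at most $CN\log(2/\delta)$. Also record the signs $\xi_x$ on $A'$ and $\eta_y$ on $B'$, at cost at most $2N$.

*Step 4: approximate the shapes.* For $x\in A'$, use (F2) to fix a net of $\mathcal S_x$ of radius $\delta_{m_x}s$ for the distance $|(S\triangle S')\cap\hat S_x|$. Record a member of the net closest to $S_x$. The total cost is at most
$$CV\sum_mN(m+1)^24^{-m}\log(2/\delta_m)\le CNV\log(2/\delta).$$

For $y\in B'$, fix a net of $\mathcal S_y$ of radius $\delta s$ for the distance
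$$\sum_{x\in A'}4^{m_x}\mathbf 1\{y\in\hat S_x\}\,\mathbf 1\{x\in D\triangle D'\}.$$
Record a member of the net closest to $D_y$. The underlying measure has total mass $\hat W(y)$, so (F2) bounds the cost for this column by $CV\log\{2\hat W(y)/(\delta s)\}$. Since $\log a\le\phi(a)$ for all $a>0$, condition (10) bounds the sum over $y\in B'$ by $CNV\log(2/\delta)$.

Adding the costs of the four steps gives (14).

*Step 5: bound the diameter.* Let $U^*$, with sets $S_x^*$ and $D_y^*$, have the same code as $U$. Suppose that $U_{xy}\ne0$. If $x\in A'$, $y\in B'$, $y\in S^*_x$ and $x\in D_y^*$, then $U^*_{xy}=U_{xy}$, because the code fixes the level and both signs. Hence every nonzero entry of $U$ that differs from $U^*$ has at least one of the following types.

(a) Either $x\notin A'$, or $x\in A'$ and $y\notin\hat S_x\cap S_x^*$. By (16) and Step 4, row $x$ has at most $3\delta_{m_x}s$ such entries.

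(b) We have $x\in A'$ and $y\in\hat S_x$, and either $y\notin B'$, or $y\in B'$ and $x\notin D_y^*$. By Steps 3 and 4, the squares of these entries sum to at most $2\delta s$ in each column.

Assign each such entry to one type. By (10), the entries of type (a) form a matrix of squared Frobenius norm at most $3\delta sN$. By (F5) and the bound $W\le8s$ on $B$, its squared spectral norm is at most $24\delta s^2$. For type (b), the corresponding bounds are $2\delta sN$ and $2\delta s^2$.

The same bounds hold with $U$ and $U^*$ exchanged. The difference $U-U^*$ is a signed sum of these four matrices. ∎

### A.4. Chaining

Let $k_0=\lceil\log_2s\rceil$. For $U\in\mathcal U_N$ and $0\le k\le k_0$, let $\pi_kU$ be a fixed representative of the part containing $U$ in Lemma 9, with $\delta=2^{-k}$. Put $\pi_{-1}U=0$ and $\pi_{k_0+1}U=U$. Then
$$U=\sum_{k=0}^{k_0+1}\Delta_k,\qquad\Delta_k=\pi_kU-\pi_{k-1}U.$$

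Lemma 9 and (12) give

$$\|\Delta_k\|_F\le C\sqrt{2^{-k}sN},\qquad\|\Delta_k\|\le C2^{-k/2}s,\qquad\|\Delta_k\|\le\|\Delta_k\|_F\le CNL.\tag{17}$$

They also show that $\Delta_k$ takes at most $e^{H_{N,k}}$ values as $U$ varies, where
$$H_{N,k}=CN\left\{V(k+1)+2^kV^2L^5\ell/s\right\}\ge N.$$
For $k=k_0+1$, this follows from the bound on $|\mathcal U_N|$ in (12).

Apply (F4) to each of these values with $u=2H_{N,k}+3\ell$. The total failure probability is at most
$$2(k_0+2)e^{-3\ell}\sum_{N\ge1}e^{-N}\le e^{-\ell}.$$
On the complementary event, use the first two bounds of (17) for the part $2H_{N,k}$ of $u$, and the third bound for the part $3\ell$. This yields
$$\frac{|\langle Z,\Delta_k\rangle|}{CN}\le\|\Sigma\|\left(\sqrt{\frac{2^{-k}(k+1)Vs+V^2L^5\ell}{n}}+\frac{2^{-k/2}(k+1)Vs+2^{k/2}V^2L^5\ell}{n}\right).$$

Sum over $k$, using $k_0+2\le CL$ and $2^{k_0}\le2s$. For all $N$ and all $U\in\mathcal U_N$, we obtain
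$$|\langle Z,U\rangle|\le CN\|\Sigma\|\left(\sqrt{\frac{Vs+Q}{n}}+\frac{Vs+Q\sqrt s}{n}\right).$$
Lemma 8 now gives (5). ∎

## Appendix B. Proof of Theorem 7

Write $Z=\tilde\Sigma-\Sigma$. Note that $kl=t^\gamma\le n$ and $\sqrt{kl/n}=kl/t=t^{\gamma-1}$.

*The oracle mask.* Call a station $x$ *active* in the cell $G$ if $G$ meets the strip $\{h:|\langle h,e_2(x)\rangle|\le l\}$. In layer $i\ge1$, the points of this strip have directions within $\arcsin(2^{1-i})\le\pi2^{-i}$ of its axis. Every station is therefore active in at most three cells of each layer.

Let $P_G$ project onto the stations active in $G$, and put $\Theta_G=P_G\Sigma^GP_G$. The matrix $\sum_G\Theta_G$ keeps the diagonal of $\Sigma$. For every entry that it omits, the lag either has length above $2k$ or lies outside the strip of one of the two stations. By (1), such an entry is at most $M/t$ in absolute value. Lemma 1 gives

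$$\Big\|\Sigma-\sum_G\Theta_G\Big\|\le Ct^{\gamma-1}.\tag{18}$$

A cell of layer $i$ lies in a centered rectangle with sides $2^{i+1}l$ and $\pi l$. Since $l\ge1$, any translate of this rectangle contains at most $C2^il^2$ lattice points. The entries of $(I-P_G)\Sigma^G$ are at most $M/t$ in absolute value. Bounding row and column sums gives

$$a_i:=\max_{G\text{ in layer }i}\|(I-P_G)\Sigma^G\|\le C2^il^2/t.\tag{19}$$

*The noise in one layer.* Let $z_i=\max_G\|Z^G\|$, with the maximum over layer $i$. For each $G$, tile the plane by translates of its rectangle, and partition $Z^G$ into the corresponding blocks. A block vanishes unless its two tiles are equal or touch. Hence $\|Z^G\|$ is at most nine times the largest norm of a block.

For unit vectors $v,v'$, the matrix $(v{v'}^\top)^G$ has Frobenius norm at most one. Apply (F4) to $1/4$-nets of the two unit spheres of a block, each of size at most $\exp(C2^il^2)$. With probability at least $1-e^{-u}$, the block has norm at most
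$$C\left(\sqrt{\frac{2^il^2+u}{n}}+\frac{2^il^2+u}{n}\right).$$
The layer has at most $4n$ cells, and each cell has at most $9p$ nonzero blocks. Also $2^il^2\le4n$ and $\log(np)\le Cn$. A union bound and integration over $u$ give

$$\mathbb Ez_i^2\le C\,\frac{2^il^2+\log(np)}{n}.\tag{20}$$

*Rounding.* The indicators of activity are feasible weights in (9). The value attained by the computed weights therefore satisfies $\zeta\le(z_i+a_i)^2+1/n$. Since $I-\hat P_G\preceq2\operatorname{diag}(1-w^G)$, we have $\|(I-\hat P_G)\tilde\Sigma^G\|\le\sqrt{2\zeta}$. It follows that
$$\|\hat P_G\tilde\Sigma^G\hat P_G-\Theta_G\|\le2\sqrt{2\zeta}+z_i+2a_i\le C(z_i+a_i+n^{-1/2}).$$

The symmetric matrix on the left is supported on $J_G\times J_G$, where $J_G$ is the set of stations selected by $P_G$ or $\hat P_G$. Within one layer, a station is selected by at most three of the $P_G$ and at most five of the $\hat P_G$. Thus $\sum_G\|v_{J_G}\|^2\le8$ for every unit vector $v$, and
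$$\Big\|\sum_{G\text{ in layer }i}\big(\hat P_G\tilde\Sigma^G\hat P_G-\Theta_G\big)\Big\|\le C(z_i+a_i+n^{-1/2}).$$

*Summing the layers.* There are at most $C\log n$ layers, and $2^{i_0}l\le4k$. By (18), (19), (20) and Minkowski's inequality,
$$\big(\mathbb E\|\hat\Sigma_{\rm sdp}-\Sigma\|^2\big)^{1/2}\le Ct^{\gamma-1}+C\log n\,\sqrt{\frac{\log(np)}n}.$$
Because $\log p\le n^{\gamma/2}$ and $\gamma/2<\gamma/(2-\gamma)$, the last term is at most $Ct^{\gamma-1}$. Finally, $t^{2\gamma-2}=n^{-(2-2\gamma)/(2-\gamma)}$. ∎
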